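\documentclass[11pt,a4paper]{amsart}
\usepackage[margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb,mathtools,mathrsfs}
\usepackage{hyperref}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\mO}{\mathcal{O}}
\newcommand{\mB}{\mathcal{B}}
\newcommand{\mE}{\mathcal{E}}
\newcommand{\mI}{\mathcal{I}}
\newcommand{\tu}{\tilde u}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\diag}{diag}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}[section]
\newtheorem{algo}{Algorithm}[section]
\numberwithin{equation}{section}

\title[Which species must be observed]{Which species must be observed to reconstruct a reaction-diffusion network}
\author{Claude}
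\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A reaction-diffusion network describes chemical species that react, diffuse, and are fed and removed. Usually only a set $S$ of the species can be measured, and only in a small part of the reactor. We determine when this is enough, for mass-action kinetics with known rates on a smooth planar domain, and for solutions that stay bounded and bounded away from zero.

We prove three main results. (i) Finitely many cell averages per unit time, taken in an arbitrarily small window, give reconstruction at every exponential speed for all space- and time-dependent rates if and only if $S$ satisfies a sign condition on the stoichiometry. (ii) If this condition fails and the network is strongly connected and multistationary, then for suitable space-dependent rates two different steady patterns agree on $S$ outside an arbitrarily small disc. (iii) Fix constant reaction rates without exact cancellations. For a generic periodic modulation of the feed and removal rates, with removal affine in space, readings at a \emph{single point} suffice as soon as every species has a directed path to $S$. The modulation can be arbitrarily small, and the path condition is necessary.

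The algorithm starts with a finite search, then makes one linear correction per unit time, and tolerates small noise. In the Gray--Scott model each species satisfies the sign condition. Once the reverse reaction is added, only the autocatalyst does.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

We ask which chemical species have to be measured, and where, in order to recover the full state of a reaction-diffusion network. The reactor is a bounded connected open set $D\subset\RR^2$ with smooth boundary. The concentrations $u=(u_1,\dots,u_n)$ solve
\begin{equation}\label{eq:rd}
\partial_t u_i=d_i\Delta u_i+g_i-h_iu_i+f_i(k,u),\qquad f(k,u)\coloneqq\sum_{\rho}k_\rho\,u^{y_\rho}\gamma_\rho,
\end{equation}
with homogeneous Neumann conditions and constants $d_i>0$. The index $\rho$ runs over finitely many reactions. Reaction $\rho$ has reactant vector $y_\rho\in\NN_0^n$ and net effect $\gamma_\rho\in\RR^n$, and $u^y=\prod_ju_j^{y_j}$. The reaction rates $k_\rho$, feed rates $g_i$ and removal rates $h_i$ are known and may depend on $(t,x)$. The Gray--Scott model \cite{GS,Pearson} is the case of the single reaction $U+2V\to3V$.

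Randrianasolo \cite{R} applied the nudging method of Azouani, Olson and Titi \cite{AOT} to the Gray--Scott model. The analysis there uses cell averages of both species over the whole domain. The computations synchronize when only $V$ is nudged and fail when only $U$ is. That paper closes by asking when one species is enough, and how to find the right species in larger networks such as models of the Belousov--Zhabotinsky reaction. It also asks about noise, and about observations confined to a subregion or to the boundary.

For ordinary differential equations, the choice of observed variables is well studied. Liu, Slotine and Barab\'asi \cite{LSB} used the necessary condition that every species have a directed path to an observed one, and found it sufficient for local observability in many biochemical examples. For linear networks, controllability and observability for all values of the couplings are described by zero forcing sets \cite{MZC}. Biswas, Chaudhuri and Rathinam \cite{BCR} recently gave sufficient conditions for exponentially convergent observers of well-mixed reaction networks.

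For partial differential equations, nudging of selected components works for particular fluid models \cite{FLT}, and nudging on a subdomain gives approximate recovery for the Navier--Stokes equations \cite{BBJ}. Linear parabolic systems are observable through few components when they have cascade form \cite{GBdT}; see also \cite{DL}. For constant coefficients there is an exact Kalman-type criterion, see \cite{CLB} and the references there. For Gray--Scott-type systems, localized data or controls on one component appear in \cite{LYC,PB}. Very small numbers of sensors are known to suffice in one space dimension \cite{Kuk}, or when the sensor is a generic nonlinear functional \cite{KKZ}. We know of no necessary and sufficient condition on the observed species for nonlinear reaction-diffusion networks.

Our objective is to give such conditions, for solutions that stay in a compact subset of the positive orthant. There are two answers, depending on whether reconstruction must work for all rates or for generic ones.

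For \emph{all} space- and time-dependent rates, the answer is a sign condition on the vectors $y_\rho$ and $\gamma_\rho$. We call the sets $S$ that satisfy it \emph{revealing}. The condition involves neither the diffusion coefficients nor the domain. A revealing set gives reconstruction at every exponential speed from an arbitrarily small window, and no other set does (Theorem~\ref{thm:all}). For strongly connected multistationary networks the failure is severe. If $S$ is not revealing, then for suitable space-dependent rates even exact knowledge of $S$ outside a tiny disc does not distinguish two steady patterns. For these networks and simply connected $D$, the same can happen with the boundary values of any proper subset of the species (Theorem~\ref{thm:blind}).

For \emph{generic} rates, the answer is the path condition of \cite{LSB}, and one point is enough (Theorem~\ref{thm:point}). Here the reaction rates are fixed constants without exact cancellations. Only the feed and removal rates are modulated, periodically in time and with removal affine in space. One modulation works for all solutions at once. In a strongly connected network, a single sampled time series of any one species then recovers the whole pattern.

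Several ideas are borrowed. The logarithmic description of a pair of states comes from the theory of multistationarity \cite{CF}. The correction step is incremental 4D-Var \cite{CTH}. The telescoping argument follows \cite{Miller,PW}. Distinguishing all states by one input goes back to \cite{Sussmann}, and separating terms by the roughness of a forcing is familiar from \cite{HM}. The new steps are a pointwise propagation argument that needs no cascade structure, the construction of the indistinguishable patterns, and an algebraic unique continuation argument at one point.

Section~\ref{sec:prelim} fixes the definitions and recalls linear estimates. Section~\ref{sec:algo} presents the algorithm and reduces its convergence to one inequality. Section~\ref{sec:main} states and proves the three theorems. Section~\ref{sec:examples} treats single species, the Gray--Scott model and the Oregonator, and Section~\ref{sec:conclusion} lists what remains open.

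\section{Preliminaries}\label{sec:prelim}

\subsection{Functional settings and notations}

We write $\|\cdot\|$ for the norm of $L^2(D;\RR^n)$ and $\bd=\diag(d_i)$. The set of species is $\mathcal V=\{1,\dots,n\}$, and $S\subset\mathcal V$ is the nonempty set of observed species. For $z\in\RR^n$ we put $|z|=\max_i|z_i|$, $z_S=(z_i)_{i\in S}$ and $\supp z=\{i:z_i\neq0\}$. The H\"older space $C^{1/2}$ refers to the Euclidean distance in $(t,x)$. Solutions are weak solutions in $C_tL^2\cap L^2_tH^1$, always with Neumann conditions.

\begin{definition}
\emph{Rates} are bounded measurable functions $(k,g,h)$ of $(t,x)$ with $g_i,h_i\ge0$ and $\inf k_\rho>0$. They are \emph{positive} if also $\inf g_i>0$ and $\inf h_i>0$. For $M\ge1$, an \emph{$M$-solution} is a solution of \eqref{eq:rd} with values in $[1/M,M]^n$.
\end{definition}

\subsection{Networks and pairs of solutions}

For $j\ne i$ we write $j\to i$ if $y_{\rho j}\gamma_{\rho i}\neq0$ for some $\rho$. Paths and strong connectivity refer to this graph. For a vector $\kappa=(\kappa_\rho)$ put
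\[
J(\kappa)\coloneqq\sum_\rho\kappa_\rho\,\gamma_\rho y_\rho^{\mathsf T}.
\]

\begin{definition}\label{def:reveal}
A vector $\xi\in\RR^n\setminus\{0\}$ is \emph{hidden} from $S$ if $\xi_S=0$ and there are numbers $\kappa_\rho>0$ such that
\[
(J(\kappa)\xi)_i=0\quad\text{whenever }\xi_i=0.
\]
The set $S$ is \emph{revealing} if no vector is hidden from it.
\end{definition}

Whether $\xi$ is hidden depends only on the signs of the numbers $\xi_i$ and $y_\rho\cdot\xi$. So the definition can be checked by finitely many linear programs. Its meaning comes from the logarithmic mean $L(a,b)=(a-b)/(\log a-\log b)$, with $L(a,a)=a$, which is smooth and positive for $a,b>0$. For positive vectors $u,v$,
\begin{equation}\label{eq:log}
f(k,v)-f(k,u)=J(\kappa)(\log v-\log u),\qquad\kappa_\rho=k_\rho L(u^{y_\rho},v^{y_\rho}).
\end{equation}
Thus a hidden vector is a logarithmic discrepancy between two states that, for some rates, does not spread to any species on which the states agree.

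We treat differences of solutions and linearized solutions together. Put $\Omega_M=[1/(2M),2M]^n$.

\begin{definition}
A function $w$ is a \emph{variation} on a time interval if there are a number $\theta\ge0$ and a solution $u$ of \eqref{eq:rd} such that $u$ and $u+\theta w$ take values in $\Omega_M$ and
\begin{equation}\label{eq:var}
\partial_tw=\bd\Delta w-\diag(h)w+F(u,w),\qquad F(u,w)\coloneqq\int_0^1\partial_uf(k,u+s\theta w)\,w\dd s.
\end{equation}
\end{definition}

For $\theta>0$ this says that $u+\theta w$ is a second solution. For $\theta=0$ it is the linearized system. Positive multiples of variations are variations.

For counterexamples we fix $m\in(0,\infty)^n$ and look for pairs $m\pm e/2$, where $e$ takes values in $\mE=\{e:|e_i|<2m_i\text{ for all }i\}$. Put
\[
\Phi(k,e)=f(k,m+\tfrac e2)-f(k,m-\tfrac e2),\qquad\Psi(k,e)=\tfrac12\big(f(k,m+\tfrac e2)+f(k,m-\tfrac e2)\big).
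\]
Both are linear in $k$. In $e$, the map $\Phi$ is odd and $\Psi$ is even. The functions $m\pm e/2$ both satisfy \eqref{eq:rd} exactly when
\begin{equation}\label{eq:pair}
\partial_te_i=d_i\Delta e_i-h_ie_i+\Phi_i(k,e),\qquad g_i=h_im_i-\Psi_i(k,e).
\end{equation}
We record two facts. First, $\partial_{e_j}\big[(m+e/2)^y-(m-e/2)^y\big]>0$ on $\mE$ when $y_j>0$. Hence
\begin{equation}\label{eq:arrow}
\text{if }j\to i\text{ and }e\in\mE,\text{ the linear form }k\mapsto\partial_{e_j}\Phi_i(k,e)\text{ is not zero.}
\end{equation}
Second, \eqref{eq:log} shows that for $s,\nu>0$ and any $\xi$ and $\kappa$,
\begin{equation}\label{eq:tanh}
e_i=2m_i\tanh\frac{s\xi_i}2,\quad k_\rho=\frac{\nu\kappa_\rho}{L\big((m+\frac e2)^{y_\rho},(m-\frac e2)^{y_\rho}\big)}\quad\Longrightarrow\quad\Phi(k,e)=\nu sJ(\kappa)\xi.
\end{equation}

\subsection{Linear estimates}

Let $w$ solve
\begin{equation}\label{eq:lin}
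\partial_tw=\bd\Delta w+B(t,x)w
\end{equation}
on $(t_1,t_2)$, where $t_2-t_1\le1$ and $B$ is a bounded matrix. Heat kernel bounds and $W^{2,1}_p$ estimates \cite{LSU} give, for $t_1<t\le t_2$,
\begin{equation}\label{eq:smooth}
\|w(t)\|+(t-t_1)^{1/2}\|w(t)\|_{L^\infty}+(t-t_1)\|w\|_{C^{1/2}([t,t_2]\times\bar D)}\le C\|w(t_1)\|,
\end{equation}
where $C$ depends on $B$ only through $\|B\|_{L^\infty}$. Likewise, solutions of \eqref{eq:rd} with values in $\Omega_M$ are uniformly bounded in $C^{1/2}([t,t_2]\times\bar D)$.

We also use the Fursikov--Imanuvilov Carleman estimate with Neumann conditions \cite{FI}, \cite[Lemma~1]{FGGP}. For a nonempty open set $\omega'\subset D$ there is a continuous $a>0$ on $\bar D$ with the following property. For every $d>0$ there are $s_0$ and $C$ such that, for $0<\tau\le1$, $s\ge s_0\tau$ and $\Theta(t)=s/(t(\tau-t))$,
\[
\int_0^\tau\!\!\int_D\Theta^3\e^{-2\Theta a}z^2\le C\int_0^\tau\!\!\int_D\e^{-2\Theta a}|\partial_tz-d\Delta z|^2+C\int_0^\tau\!\!\int_{\omega'}\Theta^3\e^{-2\Theta a}z^2
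\]
for every scalar $z$ that solves a Neumann heat problem with $L^2$ data. (The case of general $d$ follows from $d=1$ by rescaling $t$ and $s$.)

Apply this to each component of $w$ with $s=s_1\tau$, and sum. Since $\Theta\ge4s_1$, a large $s_1$ absorbs the term $Bw$. On the middle half of the time interval we have $\Theta\le C/\tau$. Together with \eqref{eq:smooth}, this gives the classical estimate with \emph{all} components observed:
\begin{equation}\label{eq:allcomp}
\|w(t_2)\|\le\e^{C/(t_2-t_1)}\|w\|_{L^2((t_1,t_2)\times\omega')}.
\end{equation}

\section{Discrete data assimilation algorithm}\label{sec:algo}

\subsection{Observation operators}

Let $N\in\NN$ and $t_j=\frac12+\frac j{2N}$ for $j=1,\dots,N$. We use two kinds of sensors.

\emph{Window sensors.} Fix an open square $\omega$ with $\bar\omega\subset D$ and divide it into $N^2$ equal square cells. Then $\mO w$ lists the cell averages of $w_i(t_j)$ for $i\in S$ and all $j$.

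\emph{Point sensors.} Fix $x_0\in D$. Then $\mO w$ lists the values $w_i(t_j,x_0)$ for $i\in S$ and all $j$.

Data vectors carry the root-mean-square norm and its inner product, so that $|\mO w|\le\sup_{[1/2,1]\times D}|w|$. Comparison with Riemann sums gives
\begin{equation}\label{eq:sample}
\|w_S\|_{\rm obs}\le C|\mO w|+CN^{-1/2}\|w\|_{C^{1/2}([1/2,1]\times\bar D)}.
\end{equation}
Here $\|\cdot\|_{\rm obs}$ is the $L^1$ norm on $(\frac12,1)\times\omega$ in the first case, and on $(\frac12,1)\times\{x_0\}$ in the second. For $l\in\NN_0$ put $\mO_lw=\mO(w(l+\cdot))$. The data produced by an $M$-solution $u$ are $Y_l=\mO_lu+\eta_l$, where $\eta_l$ is the measurement error.

\subsection{The scheme}

The \emph{forecast model} is \eqref{eq:rd} with $f$ multiplied by a fixed cutoff in $C_c^\infty(\RR^n)$ that equals $1$ near $\Omega_M$. Its nonlinearity has bounded first and second derivatives in $u$, so it is globally well posed in $L^2$.

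The parameters are $N$ and two numbers $\beta,\delta>0$. Fix a finite family $\mathcal F$ of $M$-solutions on $[0,1]$ such that every $M$-solution on $[0,1]$ is within $\delta$ of a member of $\mathcal F$, uniformly on $[\frac12,1]\times D$. Such a family exists by the Arzel\`a--Ascoli theorem, and it does not depend on the data.

\begin{algo}\label{algo}
Choose $\bar u\in\mathcal F$ that minimizes $|Y_0-\mO\bar u|$, and put $a_1=\bar u(1)$. For $l=1,2,\dots$:
\begin{enumerate}
\item Solve the forecast model on $[l,l+1]$ from $a_l$, and call the solution $\tu$. This is the output on $[l,l+1)$.
\item For the solution $z$ of the forecast model linearized along $\tu$, with $z(l)=z_0\in L^2$, write $P_lz_0=z(l+1)$ and $Q_lz_0=\mO_lz$. Put
\[
a_{l+1}=\tu(l+1)+P_lQ_l^*(Q_lQ_l^*+\beta^2)^{-1}(Y_l-\mO_l\tu).
\]
\end{enumerate}
\end{algo}

As in nudging, the correction is linear in the data mismatch. Unlike in nudging, it acts on all species and on the whole domain.

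\begin{definition}
For given rates and $M$, the sensors \emph{reconstruct at speed $\lambda$} if there are $N,\beta,\delta,C$ such that, for every $M$-solution $u$ on $[0,\infty)$ and all errors with $\eta\coloneqq\sup_l|\eta_l|\le\delta$,
\[
\|u(t)-\tu(t)\|\le C\big(\e^{-\lambda t}+\eta\big)\qquad(t\ge1).
\]
\end{definition}

\subsection{A criterion for synchronization}

We say that $\mathrm E(\eps,\beta)$ holds if, for all $N\ge1/\beta$, all $l\in\NN_0$ and all variations $w$ on $[l+\frac14,l+1]$,
\begin{equation}\label{eq:E}
\|w(l+1)\|\le\eps\big(\|w(l+\tfrac14)\|+\beta^{-1}|\mO_lw|\big).
\end{equation}

\begin{proposition}\label{prop:algo}
Fix $M,\lambda,K>0$ with $M\ge1$. There are $\eps_1>0$ and a function $\eps_2(\beta)>0$ with the following property. If the rates are bounded by $K$, and $\mathrm E(\eps_1,\beta)$ and $\mathrm E(\eps_2(\beta),\beta')$ hold for some $\beta,\beta'>0$, then the sensors reconstruct at speed $\lambda$.
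\end{proposition}

\begin{proof}
Take $N\ge\max(1/\beta,1/\beta')$. Constants below do not depend on $l$ or $N$, and depend on the rates only through $K$.

\textbf{Linearization error.} On $[l,l+1]$ put $e=u-\tu$ and $E_l=\|e(l)\|$. By \eqref{eq:smooth}, we have $\|e(t)\|\le CE_l$ and $\|e(t)\|_{L^\infty}\le C(t-l)^{-1/2}E_l$. So there is $r_0>0$ such that, if $E_l\le r_0$, then $\tu$ takes values in $\Omega_M$ on $[l+\frac14,l+1]$. In that case all linearized solutions are variations on this interval.

Let $z$ be the linearized solution with $z(l)=e(l)$. Then $e-z$ starts from zero and solves the linearized system with a source bounded by $C|e|^2$. Duhamel's formula gives
\[
\|e(t)-z(t)\|_{L^\infty}\le CE_l^2\int_l^t(t-s)^{-1/2}(s-l)^{-1/2}\dd s\le CE_l^2.
\]
Hence $Y_l-\mO_l\tu=Q_le(l)+\zeta$ with $|\zeta|\le CE_l^2+\eta$.

\textbf{The correction.} We have $u(l+1)-a_{l+1}=(e-z)(l+1)+P_lw_0$, where
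\[
w_0=\beta^2(Q_l^*Q_l+\beta^2)^{-1}e(l)-Q_l^*(Q_lQ_l^*+\beta^2)^{-1}\zeta.
\]
By the spectral theorem, $\|w_0\|\le E_l+|\zeta|/\beta$ and $|Q_lw_0|\le\beta E_l+|\zeta|$. Apply $\mathrm E(\eps_1,\beta)$, with $\eps_1\le1$, to the linearized solution that starts from $w_0$. For $E_l\le r_0$ this yields
\[
E_{l+1}\le C_0\eps_1E_l+C_1(E_l^2+\eta),
\]
where $C_0\ge1$ is independent of $\beta$ and $C_1=C_1(\beta)$. Put
\[
q=\min(\e^{-\lambda},\tfrac12),\qquad\eps_1=q/(2C_0),\qquad r=\min\big(r_0,q/(2C_1)\big).
\]
If $E_l\le r$ and $C_1\delta\le r/2$, then $E_{l+1}\le qE_l+C_1\eta\le r$.

\textbf{The first step.} By the choice of $\bar u$, we have $|\mO(u-\bar u)|\le3\delta$. The difference $u-\bar u$ is a variation, and its $L^2$ norm is bounded by a constant $C_2$. So $E_1\le\eps_2(C_2+3\delta/\beta')$. This is at most $r$ if $\eps_2=r/(2C_2)$ and $\delta$ is small. By induction, $E_l\le q^{l-1}r+2C_1\eta$ for all $l\ge1$, and the claim follows.
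\end{proof}

\section{Main results}\label{sec:main}

We first characterize the sets of species that work for all rates. We then show how badly the other sets can fail. Finally we treat generic rates and a single point.

\subsection{Synchronization for all rates}

\begin{theorem}[All rates]\label{thm:all}
Let $\omega$ be any open square with $\bar\omega\subset D$.
\begin{enumerate}
\item[(i)] Suppose $S$ is revealing. For all rates and all $M$, the window sensors reconstruct at every speed. Moreover, any two $M$-solutions on $[0,1]$ satisfy
\[
\|u(1)-v(1)\|\le C\|u_S-v_S\|_{L^1((1/2,1)\times\omega)}.
\]
\item[(ii)] Suppose $S$ is not revealing. Then there are positive rates depending only on $t$, a number $M$, and two $M$-solutions on $[0,\infty)$ with $u_S=v_S$ everywhere and $\|u(t)-v(t)\|\ge c\,\e^{-t}$ for some $c>0$. For these rates, no algorithm that observes only $S$ reconstructs at a speed $\lambda>1$.
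\end{enumerate}
\end{theorem}

Part (i) rests on a linear observability inequality.

\begin{proposition}\label{prop:obs}
Let $\mB$ be a compact semialgebraic set of $n\times n$ matrices such that
\begin{equation}\label{eq:H}
B_*\in\mB,\quad z_S=0,\quad\supp(B_*z)\subset\supp z\quad\Longrightarrow\quad z=0.
\end{equation}
Let $T\le1$ and $|B|\le K$ on $(0,T)\times D$. Assume that every weighted average of $B$ over a ball of radius $r$ in $(0,T)\times\omega$, with a nonnegative weight, lies within $Kr^{1/2}$ of $\mB$. Then every solution of \eqref{eq:lin} satisfies
\[
\|w(T)\|\le\e^{C/T}\|w_S\|_{L^1((0,T)\times\omega)},\qquad C=C(\mB,K,\bd,D,\omega).
\]
\end{proposition}

The proof starts with a local lemma. Near a point where some unobserved components are not small, we find a point where one more component is not small. We repeat this until we reach $S$.

\begin{lemma}\label{lem:local}
Under the assumptions of Proposition~\ref{prop:obs}, there are $c>0$ and $q\ge1$ with the following property. Let $Z\subset(0,T)\times\omega$ be a closed ball with center $\zeta_0$ and radius $R$. If $w$ solves \eqref{eq:lin} and $\|w\|_{C^{1/2}(Z)}\le1$, then
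\[
\|w_S\|_{L^1(Z)}\ge c\,\big(R|w(\zeta_0)|\big)^q.
\]
\end{lemma}

\begin{proof}
We use the {\L}ojasiewicz inequality \cite[Corollary~2.6.7]{BCRoy}. If $\phi,\psi$ are continuous semialgebraic functions on a compact semialgebraic set and $\psi$ vanishes wherever $\phi$ does, then $|\phi|\ge c|\psi|^p$ for some $c>0$ and $p\in\NN$. By \eqref{eq:H}, there are therefore $c_0>0$ and $p\in\NN$ such that
\begin{equation}\label{eq:loj}
\max_{i\notin U}\big(|z_i|+|(B_*z)_i|\big)\ge c_0\min_{j\in U}|z_j|^p
\end{equation}
for all nonempty $U\subset\mathcal V\setminus S$, all $B_*\in\mB$ and all $|z|\le1$.

\textbf{One step.} Let $U\subset\mathcal V\setminus S$ be nonempty and $0<\delta\le1$. Suppose that $|w_j(\zeta)|\ge\delta$ for $j\in U$, and that the ball of radius $\delta$ about $\zeta$ lies in $Z$. Put $r=(c_1\delta^p)^2$, with $c_1\le\frac12$ to be fixed. Let $Z'$ be the closed ball of radius $r$ about $\zeta$. On $Z'$ we have $|w_j|\ge\delta/2$ for $j\in U$.

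Let $\varphi$ be a standard mollifier supported in $Z'$. Choose $B_*\in\mB$ within $Kr^{1/2}$ of $\int B\varphi$. Then
\[
\Big|\int(Bw)\varphi-B_*w(\zeta)\Big|\le Cr^{1/2}.
\]
Let $i\notin U$ attain the maximum in \eqref{eq:loj} for $z=w(\zeta)$. The $i$-th equation gives
\[
\Big|\int(Bw)_i\varphi\Big|=\Big|\int w_i(\partial_t\varphi+d_i\Delta\varphi)\Big|\le Cr^{-2}\max_{Z'}|w_i|.
\]
Hence $c_0\delta^p\le Cr^{-2}\max_{Z'}|w_i|+Cc_1\delta^p$. For small $c_1$ we obtain a point $\zeta'\in Z'$ with
\[
|w_j(\zeta')|\ge c_2\delta^{5p}\quad\text{for all }j\in U\cup\{i\},\qquad0<c_2\le1.
\]

\textbf{Iteration.} We may assume $w(\zeta_0)\ne0$. Start from $\zeta_0$ with $\delta=R|w(\zeta_0)|/n$, and let $U$ consist of one index at which $|w(\zeta_0)|$ is attained. Each step moves the point by at most $R/n$, and $U$ meets $S$ after at most $n-1$ steps. So all the balls involved lie in $Z$. We end with a point where $|w_i|\ge\delta_*$ for some $i\in S$, and $\delta_*$ is at least a constant times a fixed power of $R|w(\zeta_0)|$. Then $|w_i|\ge\delta_*/2$ on the ball of radius $\delta_*^2/4$ about this point, which proves the lemma.
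\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:obs}]
Let $0\le t_1<t_2\le T$ and put
\[
\tau=t_2-t_1,\qquad O=\|w_S\|_{L^1((t_1,t_2)\times\omega)}.
\]
Fix a disc $\omega'$ with closure in $\omega$. Each point of $\Sigma=[t_1+\frac\tau2,t_1+\frac{3\tau}4]\times\omega'$ is the center of a ball of radius $c\tau$ inside $(t_1+\frac\tau4,t_2)\times\omega$. By \eqref{eq:smooth}, the $C^{1/2}$ norm of $w$ on such a ball is at most $A=C\tau^{-1}\|w(t_1)\|$. Lemma~\ref{lem:local}, applied to $w/A$, gives
\[
\sup_\Sigma|w|\le C\tau^{-1}A^{1-1/q}O^{1/q}.
\]
Now use \eqref{eq:allcomp} on $\Sigma$, then \eqref{eq:smooth} and Young's inequality. For some constant $b\ge1$,
\[
\|w(t_2)\|\le\e^{C/\tau}\|w(t_1)\|^{1-1/q}O^{1/q}\le\e^{-1/\tau}\|w(t_1)\|+\e^{b/\tau}O.
\]
Put $\tau_l=\frac T{b+1}\big(\frac b{b+1}\big)^l$, $s_0=T$ and $s_{l+1}=s_l-\tau_l$. Then $s_l\downarrow0$ and $(b+1)/\tau_l=b/\tau_{l+1}$, so
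\[
\e^{-b/\tau_l}\|w(s_l)\|-\e^{-b/\tau_{l+1}}\|w(s_{l+1})\|\le\|w_S\|_{L^1((s_{l+1},s_l)\times\omega)}.
\]
Summing over $l\ge0$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:all}]
(i) Let $w$ be a variation on $[\frac14,1]$ and put $v=u+\theta w$. By \eqref{eq:log} if $\theta>0$, and by direct differentiation if $\theta=0$, the function $w$ solves \eqref{eq:lin} with
\[
B=J(\kappa)\diag(\mu)-\diag(h),\qquad\kappa_\rho=k_\rho L(u^{y_\rho},v^{y_\rho}),\quad\mu_j=1/L(u_j,v_j).
\]
There is $K'$, depending only on $M$ and the bounds on the rates, such that $\kappa_\rho,\mu_j\in[1/K',K']$ and $h_i\in[0,K']$. Let $\mB$ be the set of all matrices of this form with constant parameters in these intervals. It is a polynomial image of a box, hence compact and semialgebraic.

If a vector $z$ violated \eqref{eq:H}, then $\diag(\mu)z$ would be hidden from $S$. So \eqref{eq:H} holds. The averaging hypothesis holds on $(\frac12,1)\times\omega$, because $\mu$ is bounded in $C^{1/2}$ there, while $B$ is linear in $(\kappa,h)$ and these range over a convex set. Proposition~\ref{prop:obs} gives
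\[
\|w(1)\|\le C\|w_S\|_{L^1((1/2,1)\times\omega)},
\]
which contains the stated inequality. By \eqref{eq:sample} and \eqref{eq:smooth},
\[
\|w(1)\|\le C|\mO w|+CN^{-1/2}\|w(\tfrac14)\|.
\]
The constants are the same on every interval $[l+\frac14,l+1]$. So for every $\eps$, property $\mathrm E(\eps,\beta)$ holds for small $\beta$. Proposition~\ref{prop:algo} applies.

(ii) Let $\xi$ be hidden, with weights $\kappa$. Take $m=(1,\dots,1)$ and define $e(t)$ and $k(t)$ by \eqref{eq:tanh} with $s=\e^{-t}$. If $\xi_i=0$, then $e_i=\Phi_i=0$, and we take $h_i=1$. Otherwise we take $h_i=(\Phi_i-\dot e_i)/e_i$. Here $-\dot e_i/e_i=s\xi_i/\sinh(s\xi_i)$ lies between positive constants, and $\Phi_i/e_i=O(\nu)$ uniformly in $t$. Define $g$ by \eqref{eq:pair}. Since $\Psi=O(\nu)$, the rates are positive for small $\nu$. The solutions $m\pm e/2$ have the required properties.
\end{proof}

\subsection{Blind spots and boundary observations}

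In Theorem~\ref{thm:all}(ii) the two solutions still approach each other. For networks that can sustain several states, even this can fail. We call a network \emph{multistationary} if, for some positive constant rates, \eqref{eq:rd} has two different positive constant solutions.

\begin{theorem}[Indistinguishable patterns]\label{thm:blind}
Let the network be strongly connected and multistationary, and let the $d_i>0$ be arbitrary.
\begin{enumerate}
\item[(i)] Suppose $S$ is not revealing, and let $D_0\subset D$ be any disc. Then there are positive rates, depending only on $x$, and two different positive steady states with $u_S=v_S$ on $\bar D\setminus D_0$.
\item[(ii)] Suppose $D$ is simply connected and $S\ne\mathcal V$. Then there are positive rates, depending only on $x$, and two different positive steady states with $u_S=v_S$ on $\partial D$.
\end{enumerate}
\end{theorem}

For these networks, Theorems~\ref{thm:all} and~\ref{thm:blind} give a dichotomy. Either every small window suffices for all rates, or observing everywhere except on one small disc can fail.

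The proof needs three lemmas, in which the assumptions on the network remain in force. We build the difference of the two patterns from the outside in. It is hidden outside the disc. Thin rings then switch on the remaining species, and a core at the center sustains the whole difference. Let $m$ be the midpoint of the two given constant solutions.

\begin{lemma}\label{lem:full}
There are positive constant rates $(k^*,g^*,h^*)$ and $z\in\mE$, with all $z_i\ne0$, such that $m\pm z/2$ are solutions.
\end{lemma}

\begin{proof}
Among all such rates and all nonzero $z\in\mE$, choose an example with $W=\supp z$ maximal. Suppose $W\ne\mathcal V$, and pick $j\in W$ and $i\notin W$ with $j\to i$.

For $l\notin W$ we may increase $h_l$ and $g_l$ while keeping \eqref{eq:pair}. So we may assume that the $W^c\times W^c$ block of $\diag(h)-\partial_e\Phi(k,z)$ is invertible. For $(k',z'_W)$ near $(k,z_W)$, the implicit function theorem then solves the equations $h_lz_l'=\Phi_l(k',z')$, $l\notin W$, for a small $z'_{W^c}$. The remaining equations in \eqref{eq:pair} are met by small changes of $g$ and of $h_l$, $l\in W$.

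By maximality, $z'_{W^c}=0$. Hence $\Phi_i(k',(z'_W,0))=0$ for all nearby $(k',z_W')$. Differentiating in $z_j'$ contradicts \eqref{eq:arrow}.
\end{proof}

Call a time-independent map $e$, with values in a compact subset of $\mE$, \emph{realizable} on a set $X$ if \eqref{eq:pair} holds on $X$ for some positive rates depending only on $x$. Realizable pieces can be joined along circles, as long as the joined map is $C^1$. A conformal change of variables, with derivative bounded above and away from zero, preserves realizability, because it multiplies all rates by the same factor.

We use three rules, for $C^2$ maps $e:X\to\mE$ on a compact set $X$. In each of them $g$ is defined by \eqref{eq:pair}, and where $e_i\neq0$ we put $h_i=(d_i\Delta e_i+\Phi_i(k,e))/e_i$.

\begin{enumerate}
\item[(R1)] \emph{If $e_i\Delta e_i>0$ on $X$ for all $i$, then $e$ is realizable.} It suffices to take $k$ small.

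\item[(R2)] \emph{There is $\tau_0>0$ such that $e$ is realizable if $|e-z|\le\tau_0$ on $X$, or if $|e+z|\le\tau_0$ on $X$.} Take $k=\Lambda k^*$. For small $\tau_0$ and large $\Lambda$, the pair $(g,h)/\Lambda$ is uniformly close to $(g^*,h^*)$.

\item[(R3)] \emph{Let $\xi$ be hidden, and let $\phi\in C^2(X)$ satisfy $\phi>0$ and $\Delta\phi>0$. Then $e_i=2m_i\tanh(\eps\phi\xi_i/2)$ is realizable for small $\eps>0$.} Indeed, $e_i/\eps\to m_i\xi_i\phi$ in $C^2$, so $e_i\Delta e_i>0$ when $\xi_i\ne0$. Choose $k$ as in \eqref{eq:tanh}, with $s=\eps\phi$ and $\nu$ small. When $\xi_i=0$ we have $e_i=\Phi_i=0$, and we take $h_i=1$.
\end{enumerate}

Let $G(x)=K_0(|x|)$, where $K_0$ is the modified Bessel function. Then $G>0$, $G$ is radial with negative radial derivative, $\Delta G=G$ away from the origin, and $G\to\infty$ at the origin.

\begin{lemma}[The core]\label{lem:core}
For every $\sigma\in\{\pm1\}^n$ there is a realizable $C^2$ map on the closed unit disc that equals $c\,\sigma G$ near the unit circle, for some $c>0$.
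\end{lemma}

\begin{proof}
We choose small parameters $\tau,\ell,\eps,\nu$, in this order. Let $G_\pm=G(\cdot\mp(\ell,0))$ and
\[
w=(z+\tau\sigma)G_++(-z+\tau\sigma)G_-.
\]
Let $\chi$ be a smooth cutoff that equals $1$ for $|x|\le\frac12$ and $0$ for $|x|\ge\frac34$. On the annulus $A=\{\frac12\le|x|\le1\}$ we have $w\to2\tau\sigma G$ in $C^2$ as $\ell\to0$. Fix $\ell<\frac14$ so that $\chi w+(1-\chi)2\tau\sigma G$ satisfies the strict inequalities of (R1) on $A$.

Let $H$ be smooth and nondecreasing, with $H(s)=s$ for $s\le1$ and $H(s)=1+\tau$ for large $s$. The functions $\psi_\pm=H(\eps G_\pm)$ are smooth on the plane. For small $\eps$, the closed discs $X_\pm=\{\eps G_\pm\ge1\}$ are disjoint and lie in $\{|x|<\frac12\}$, and $\psi_\mp\le\tau$ on $X_\pm$. We also require that $2\tau\eps\sigma G\in\mE$ on $A$. Put
\[
e^0=(z+\tau\sigma)\psi_++(-z+\tau\sigma)\psi_-.
\]
Then $|e_i^0|\le(1+\tau)(|z_i|+2\tau)$ everywhere, and $|e^0\mp z|\le C\tau$ on $X_\pm$, with $C$ depending only on $z$. We fix $\tau$ at the outset so that the first bound is less than $2m_i$ and the second is less than $\tau_0$. Outside $X_\pm$ we have $e^0=\eps w$, and hence $\Delta e^0=e^0$.

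Let $\mathbf1$ be the vector of reaction rates that are all equal to $1$. By the implicit function theorem in $C^{2,1/2}$, the Dirichlet problem
\[
d_i(\Delta v_i-v_i)+\nu\Phi_i(\mathbf1,e^0+v)=0\ \text{ for }|x|<1,\qquad v=0\ \text{ for }|x|=1,
\]
has a solution $v=O(\nu)$. Put $e=\chi(e^0+v)+(1-\chi)2\tau\eps\sigma G$. For small $\nu$, rule (R2) applies on $X_\pm$ and rule (R1) applies on $A$. On the rest of the disc, \eqref{eq:pair} holds with $k=\nu\mathbf1$, $h_i=d_i$ and $g_i=d_im_i-O(\nu)$.
\end{proof}

Call a pair $(a,b)\in\RR^n\times\RR^n$ \emph{admissible} if $a\ne0$, $\supp b\subset\supp a$, and $a_ib_i\ge0$ for all $i$.

\begin{lemma}[Filling a disc]\label{lem:fill}
There is $\eps_0>0$ with the following property. For every admissible pair with $|a|+|b|\le\eps_0$, there is a realizable $C^1$ map on the closed unit disc with $e=a$ and $-\partial_re=b$ on the unit circle.
\end{lemma}

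\begin{proof}
Put $s=-\log r$ and write $'$ for $\partial_s$. For radial maps $\Delta e=r^{-2}e''$, and the factor $r^{-2}$ can be absorbed in the rates.

\textbf{Switching on the remaining species.} Suppose $W=\supp a\ne\mathcal V$. Consider the nonempty open set $\mathcal U$ of positive constants $(k,h)$ with
\[
h_im_i>\Psi_i(k,a)\ \ (i\in\mathcal V),\qquad h_ia_i^2>a_i\Phi_i(k,a)\ \ (i\in W).
\]
For $(k,h)\in\mathcal U$, solve
\[
d_ie_i''=h_ie_i-\Phi_i(k,e),\qquad e(0)=a,\quad e'(0)=b.
\]
The solution is analytic in $s$ and realizable on a short interval. For $i\in W$ we have $e_ie_i''>0$ at $s=0$, so $e_ie_i'>0$ for small $s>0$. For $i\notin W$, analyticity shows that either $e_i\equiv0$, or $e_ie_i'>0$ for small $s>0$. So $(e(s),e'(s))$ is admissible for small $s>0$.

For some $(k,h)\in\mathcal U$ the support grows. Otherwise, pick $j\in W$ and $i\notin W$ with $j\to i$. Then $\Phi_i(k,e(s))\equiv0$ for all $(k,h)\in\mathcal U$. Differentiating twice at $s=0$ gives
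\[
\partial_e^2\Phi_i(k,a)[b,b]+\sum_l\partial_{e_l}\Phi_i(k,a)\,\frac{h_la_l-\Phi_l(k,a)}{d_l}=0\quad\text{on }\mathcal U.
\]
The coefficient of $h_j$ must vanish, which contradicts \eqref{eq:arrow}.

After at most $n-1$ such rings, each as thin as we like, we reach an admissible pair with full support and with $|a|+|b|\le2\eps_0$.

\textbf{Joining the core.} Let $\sigma_i$ be the sign of the new $a_i$. On its boundary circle, the core of Lemma~\ref{lem:core} has $\sigma_ie_i=a_*>0$ and $\sigma_ie_i'=b_*>0$. Put $\ell=2a_*/b_*$. There are finitely many $\sigma$, so we can fix $\eps_0$ in advance such that
\[
|b_i|<(a_*-|a_i|)/\ell<b_*.
\]
Hence there is $p_i\in C^2[0,\ell]$ with $p_i''>0$, whose value and slope are $(|a_i|,|b_i|)$ at $0$ and $(a_*,b_*)$ at $\ell$. It increases from $|a_i|$ to $a_*<2m_i$. On the next ring, of length $\ell$ in $s$, take $e_i=\sigma_ip_i$. This is realizable by (R1). Fill the remaining disc with a dilated copy of the core. The join is $C^1$, because $\partial_s$ is invariant under dilations.
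\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:blind}]
(i) Choose coordinates so that $\{r\le3r_0\}\subset D_0$, and let $X=\bar D\setminus\{r<r_0\}$. The function $\phi_0=(\log(3r_0/r))_+^3$ is $C^2$ on $X$, with
\[
\Delta\phi_0=6r^{-2}(\log(3r_0/r))_+.
\]
Next, solve a Neumann problem whose smooth right-hand side has mean zero and equals $1$ on $X$. Multiply the solution by a cutoff that vanishes for $r\le\frac32r_0$ and equals $1$ for $r\ge2r_0$, and add a large constant. This gives a smooth $\phi_1>0$ that satisfies the Neumann condition, is constant for $r\le\frac32r_0$, and has $\Delta\phi_1=1$ for $r\ge2r_0$.

For small $\eps'>0$, the function $\phi=\phi_0+\eps'\phi_1$ satisfies $\phi>0$ and $\Delta\phi>0$ on $X$. Near $r=r_0$ it is radial and decreasing. Let $\xi$ be hidden from $S$, and define $e$ on $X$ by (R3). Then $e\neq0$, $e_S=0$, and $e$ satisfies the Neumann condition on $\partial D$. On $r=r_0$ the pair $(e,-r\partial_re)$ is admissible and of size $O(\eps)$. For small $\eps$, Lemma~\ref{lem:fill} and a dilation extend $e$ to $\bar D$. The steady states are $m\pm e/2$.

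(ii) Pick $j\notin S$. Apply Lemma~\ref{lem:fill} with $b=0$ and with $a$ equal to $\eps_0$ times the $j$-th unit vector. On the unit circle, the resulting map satisfies the Neumann condition and $e_S=0$. Transplant it to $D$ by the Riemann map, which is a diffeomorphism of the closures because $\partial D$ is smooth.
\end{proof}

\subsection{Synchronization from one point for generic rates}

Fix $x_0\in D$ and take it as the origin. Fix constants $k_\rho>0$, write $f(u)=f(k,u)$, and assume that
\begin{equation}\label{eq:nocancel}
\partial_{u_j}f_i\not\equiv0\quad\text{whenever }j\to i.
\end{equation}
This only excludes exact cancellations between reactions with the same reactant vector.

Let $\mathscr P$ be the set of nonnegative feed and removal rates of the form
\[
g_j=g_j(t),\qquad h_j=h_{j0}(t)+h_{j1}(t)x_1+h_{j2}(t)x_2,
\]
with continuous $1$-periodic coefficients. It is a complete metric space under the supremum norm, and it contains the constant rates.

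\begin{theorem}[One point]\label{thm:point}
Assume \eqref{eq:nocancel}.
\begin{enumerate}
\item[(i)] Suppose every species outside $S$ has a directed path to $S$. For each $M$ and $\lambda$, the point sensors at $x_0$ reconstruct at speed $\lambda$ for all $(g,h)$ in an open dense subset of $\mathscr P$. Consequently, on a dense $G_\delta$ subset of $\mathscr P$ they reconstruct at every speed, for every $M$.
\item[(ii)] If some species outside $S$ has no such path, then for all rates $u_S$ is independent of the initial concentration of that species.
\end{enumerate}
\end{theorem}

Some spatial dependence of the rates is needed to separate solutions. If $D$ is a disc centered at $x_0$ and the rates are uniform in space, then a solution and its rotations give the same data.

Denote the $4n$ coefficients of $(g,h)\in\mathscr P$ by $\pi_p$. We say that $(g,h)$ \emph{flickers} if, for each $p$, there is a dense set of times at which $\pi_p$ is not differentiable while all the other coefficients are.

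Flickering rates are dense in $\mathscr P$. To see this, approximate by smooth positive rates and add to $\pi_p$ a small multiple of
\[
\sum_{l\ge1}2^{-l}\,|\sin(\pi(t-t_{p,l}))|,
\]
where the points $t_{p,l}\in[0,1)$ are all distinct and, for each $p$, dense. By dominated convergence, this sum is differentiable except at the points $t_{p,l}$ modulo $1$, where it has corners.

For flickering rates and functions $a_0,a_p\in C^1$ on an open interval,
\begin{equation}\label{eq:sep}
a_0+\sum_pa_p\pi_p\equiv0\quad\Longrightarrow\quad a_p\equiv0\text{ for all }p,\text{ and }a_0\equiv0.
\end{equation}
Indeed, near a time at which $a_p\neq0$, we could solve for $\pi_p$. Then $\pi_p$ would be differentiable wherever the other coefficients are.

\begin{lemma}\label{lem:analytic}
Let $(g,h)\in\mathscr P$, and let $(u,w)$ be a bounded solution of \eqref{eq:rd} and \eqref{eq:var} on $I=(\frac12,1)$. Then all spatial derivatives of $u$ and $w$ are $C^1$ in time on $I\times D$, and $w(t,\cdot)$ is real analytic in $D$ for $t\in I$.
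\end{lemma}

\begin{proof}
The nonlinearities are polynomial and the coefficients are affine in $x$. So difference quotients and interior $W^{2,1}_p$ estimates show that all spatial derivatives are continuous. The differentiated equations then show that they are $C^1$ in time.

For analyticity we use the parameter trick of \cite{Angenent,EPS}. Fix $t_0\in I$ and $x^*\in D$, and let $\chi\in C_c^\infty(D)$ satisfy $\chi(x^*)=1$. For small $\zeta\in\RR^2$ put
\[
v_\zeta(t,x)=(u,w)\big(t,x+(t-t_0)\chi(x)\zeta\big),\qquad t_0\le t<1.
\]
This solves a semilinear parabolic Neumann problem whose initial value does not depend on $\zeta$, and whose coefficients are analytic in $\zeta$ for the supremum norm. For $p>4$, the linearization at $\zeta=0$ is an isomorphism from the functions in $W_p^{2,1}$ with zero initial and Neumann data onto $L^p$. By the analytic implicit function theorem, $\zeta\mapsto v_\zeta\in W^{2,1}_p$ is analytic. Evaluating at $(t,x^*)$ with $t>t_0$ proves the claim.
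\end{proof}

\begin{lemma}[Unique continuation from one point]\label{lem:ucp}
In Lemma~\ref{lem:analytic}, assume that $(g,h)$ flickers and that every species outside $S$ has a path to $S$. If $w_S(t,0)=0$ for $t\in I$, then $w=0$ on $I\times D$.
\end{lemma}

\begin{proof}
Consider polynomials $P$ in the indeterminates $U_{j,\alpha}$ and $W_{j,\alpha}$, with $j\in\mathcal V$ and $\alpha\in\NN_0^2$. Let $P[t]$ be the value of $P$ at
\[
U_{j,\alpha}=\partial^\alpha u_j(t,0),\qquad W_{j,\alpha}=\partial^\alpha w_j(t,0).
\]
This is a $C^1$ function of $t$. Let $\mI$ be the ideal of all $P$ with $P[t]=0$ on $I$.

\textbf{Symmetries of the ideal.} By the chain rule,
\[
\frac{\dd}{\dd t}P[t]=(XP)[t]+\sum_j\big(g_jT_jP-h_{j0}E_jP-h_{j1}Z_{j1}P-h_{j2}Z_{j2}P\big)[t],
\]
with the following derivations of the polynomial ring.
\begin{itemize}
\item $X$ sends $U_{j,\alpha}$ and $W_{j,\alpha}$ to the Leibniz expansions of $\partial^\alpha(d_j\Delta u_j+f_j)$ and $\partial^\alpha(d_j\Delta w_j+F_j)$.
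\item $T_j=\partial/\partial U_{j,0}$.
\item $E_j$ multiplies each monomial by its degree in the indeterminates of species $j$.
\item $Z_{ja}$ sends $U_{j,\alpha}$ to $\alpha_aU_{j,\alpha-1_a}$ and $W_{j,\alpha}$ to $\alpha_aW_{j,\alpha-1_a}$, where $1_a$ is the $a$-th unit multi-index. It annihilates the indeterminates of the other species.
\end{itemize}
By \eqref{eq:sep}, each of these derivations maps $\mI$ into itself. The $E_j$ commute and are diagonal on monomials. So $\mI$ contains every part of each of its elements that is homogeneous in each species separately.

\textbf{From a value to all derivatives.} Suppose $W_{i,0}\in\mI$. For a polynomial $p(\zeta)=\sum_\alpha p_\alpha\zeta^\alpha$ on $\RR^2$, put $W_i(p)=\sum_\alpha p_\alpha W_{i,\alpha}$. The vector space $\Sigma=\{p:W_i(p)\in\mI\}$ contains $1$.

Since $Z_{ia}W_i(p)=W_i(\partial_{\zeta_a}p)$, the space $\Sigma$ is closed under differentiation. The part of $XW_i(p)$ of degree one in species $i$ and degree zero in the other species is
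\[
W_i\big((d_i|\zeta|^2+\partial_{u_i}f_i(0))\,p\big).
\]
So $\Sigma$ is closed under multiplication by $|\zeta|^2$. The identity
\[
2\zeta_ap=\partial_{\zeta_a}(|\zeta|^2p)-|\zeta|^2\partial_{\zeta_a}p
\]
now shows that $\Sigma$ contains all polynomials. Hence $W_{i,\alpha}\in\mI$ for every $\alpha$.

\textbf{From one species to the next.} Still assuming $W_{i,0}\in\mI$, we get
\[
F_i=XW_{i,0}-d_iW_i(|\zeta|^2)\in\mI.
\]
The polynomial $F_i$ involves only the indeterminates with $\alpha=0$. On such polynomials, the operator $E_j-U_{j,0}T_j$ equals $W_{j,0}\,\partial/\partial W_{j,0}$, and it preserves $\mI$. So when we expand $F_i$ in monomials in the $W_{j,0}$, with coefficients depending on $U$, every term lies in $\mI$.

By \eqref{eq:var}, one of these terms is $\partial_{u_j}f_i(U)\,W_{j,0}$. If $j\to i$, its coefficient is a nonzero polynomial, by \eqref{eq:nocancel}. A suitable product of the operators $T_l$ turns this coefficient into a nonzero constant. Hence $W_{j,0}\in\mI$.

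Start from $S$ and follow the arrows backwards. We obtain $W_{j,\alpha}\in\mI$ for all $j$ and $\alpha$. Thus $w(t,\cdot)$ vanishes to infinite order at the origin. Since it is analytic and $D$ is connected, it vanishes identically.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:point}]
(i) Fix $M$ and flickering rates $(g^*,h^*)$. We claim that for every $\eps>0$ there is $\beta\in(0,1]$ such that $\mathrm E(\eps,\beta)$ holds for all $(g,h)\in\mathscr P$ within distance $\beta$ of $(g^*,h^*)$. By periodicity, it is enough to consider $l=0$.

Suppose the claim fails. Then there are $\beta_\nu\to0$, $N_\nu\ge1/\beta_\nu$, rates converging to $(g^*,h^*)$, and variations $w_\nu$ for these rates that violate \eqref{eq:E}. Let $u_\nu$ and $\theta_\nu$ be the associated solutions and parameters. After rescaling,
\[
\|w_\nu(1)\|=1,\qquad\|w_\nu(\tfrac14)\|\le1/\eps,\qquad|\mO w_\nu|\le\beta_\nu/\eps.
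\]
The numbers $\theta_\nu=\|\theta_\nu w_\nu(1)\|$ are bounded, because $u_\nu$ and $u_\nu+\theta_\nu w_\nu$ take values in $\Omega_M$. By \eqref{eq:smooth}, the functions $u_\nu$ and $w_\nu$ are bounded in $C^{1/2}([\frac12,1]\times\bar D)$.

Along a subsequence, $\theta_\nu\to\theta$ and $(u_\nu,w_\nu)\to(u,w)$ uniformly on this set. The limit solves \eqref{eq:rd} and \eqref{eq:var} with the rates $(g^*,h^*)$, and $\|w(1)\|=1$. By \eqref{eq:sample}, $w_S(t,0)=0$ for $t\in I$. This contradicts Lemma~\ref{lem:ucp} and proves the claim.

Now fix $\lambda$, and let $K$ bound all rates within distance $1$ of $(g^*,h^*)$. Apply the claim to $\eps_1$ of Proposition~\ref{prop:algo} to obtain $\beta$, and then to $\eps_2(\beta)$ to obtain $\beta'$. For all rates within $\min(\beta,\beta')$ of $(g^*,h^*)$, the sensors reconstruct at speed $\lambda$.

So the set of good rates contains a neighborhood of every flickering element of $\mathscr P$, and hence contains an open dense set. Intersect these open sets over integer $M$ and $\lambda$. On the intersection, the two instances of $\mathrm E$ for an integer $M$ also hold for every smaller $M$, and the proof of Proposition~\ref{prop:algo} applies unchanged. Baire's theorem gives the last assertion.

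(ii) Let $W$ be the set of species outside $S$ with no path to $S$. No arrow leads from $W$ to its complement. So the equations for the complement, which contains $S$, do not involve $u_W$.
\end{proof}

\section{Examples}\label{sec:examples}

For a single species, Definition~\ref{def:reveal} reduces to a cascade condition of the type used in \cite{GBdT}. Theorem~\ref{thm:all} thus shows that this structure is also necessary, if one species is to work for all rates.

\begin{proposition}\label{prop:single}
A single species is revealing if and only if the species can be numbered, starting with it, so that for each $i<n$:
\begin{enumerate}
\item[(a)] $y_{\rho j}\gamma_{\rho i}=0$ for all $\rho$ and all $j>i+1$;
\item[(b)] the numbers $y_{\rho,i+1}\gamma_{\rho i}$ are not all zero and do not take both signs.
\end{enumerate}
\end{proposition}

\begin{proof}
Assume (a) and (b). Let $\xi\ne0$ with $\xi_1=0$, and let $i+1$ be the first index in $\supp\xi$. Then $(J(\kappa)\xi)_i=J_{i,i+1}(\kappa)\xi_{i+1}\ne0$, so $\xi$ is not hidden.

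Conversely, suppose that species $1,\dots,i$ have been numbered so that (a) and (b) hold for the indices below $i$. Let $W$ be the set of remaining species. If $\supp\xi=W$, then the first $i-1$ entries of $J(\kappa)\xi$ vanish. Since $\xi$ is not hidden, $\sum_{j\in W}J_{ij}(\kappa)\xi_j\ne0$ for all such $\xi$ and all positive $\kappa$.

Therefore exactly one of the entries $J_{ij}(\kappa)$, $j\in W$, is nonzero. The set of positive $\kappa$ is connected, so it is always the same entry. Give its column the number $i+1$. Since $J_{ij}(\kappa)=\sum_\rho\kappa_\rho y_{\rho j}\gamma_{\rho i}$, we obtain (a) and (b) for $i$.
\end{proof}

\emph{The Gray--Scott model.} Here $y=(1,2)$ and $\gamma=(-1,1)$, so each species is revealing. The standard model has $k=1$, $g=(F,0)$ and $h=(F,F+k_0)$, with constants $F,k_0>0$.

Consider a solution with $0\le u_1\le1$ and $0\le u_2\le v_{\max}$, such that $u_2$ does not tend to zero. We check that it is an $M$-solution for $t\ge1$, with $M$ depending only on the model and on $v_{\max}$. The lower bound on $u_1$ follows by comparison. Also $\max u_2(t)\ge F+k_0$ for all $t$, since otherwise comparison with $\dot v=v^2-(F+k_0)v$ gives $u_2\to0$. Finally, $|\partial_tu_2-d_2\Delta u_2|\le Cu_2$, and the Neumann heat kernel at time $1$ lies between positive constants. So $\min u_2(t)\ge c\max u_2(t)$ for $t\ge1$.

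By Theorem~\ref{thm:all}, every such solution is reconstructed from \emph{either} species in any small window, with no modulation. The failure with $U$ reported in \cite{R} is therefore due to the form of the feedback and not to a lack of information.

The network is strongly connected. It is also multistationary: for $k=1$, $h=(11,11)$ and $g=(60,6)$, both $(5,1)$ and $(4,2)$ are solutions. By Theorem~\ref{thm:blind}(ii), on a simply connected domain the boundary values of one species do not suffice for all rates.

\emph{The reversible Gray--Scott model.} Add the reaction $3V\to U+2V$. The species $V$ is still revealing. The species $U$ is not, because $\xi=(0,1)$ gives $(J(\kappa)\xi)_1=-2\kappa_1+3\kappa_2$, which can vanish. The network is multistationary: take $k=(1,1)$, $h=(22,22)$ and $g=(252,12)$, with solutions $(11,1)$ and $(10,2)$. So Theorem~\ref{thm:blind}(i) applies to $U$.

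This example also shows that the disc $D_0$ cannot be removed from that theorem. If two solutions have the same $u_1$ everywhere, then adding the two equations shows that their difference satisfies $\partial_te_2=d_2\Delta e_2-h_2e_2$. For positive rates, it decays.

\emph{The Oregonator.} This model of the Belousov--Zhabotinsky reaction \cite{FN} has an activator $X$, bromide $Y$ and a catalyst $Z$. With a stoichiometric factor $\varphi>0$, its reactions are
\[
Y\to X,\qquad X+Y\to\emptyset,\qquad X\to2X+2Z,\qquad2X\to\emptyset,\qquad Z\to\varphi Y.
\]
The vector $(0,1,0)$ is hidden from $\{X,Z\}$, with $\kappa_1=\kappa_2$. The vector $(1,0,1)$ is hidden from $\{Y\}$, with $\kappa_2=\varphi\kappa_5$. The sets $\{X,Y\}$ and $\{Y,Z\}$ are revealing, because $J_{YZ}=\varphi\kappa_5$ and $J_{ZX}=2\kappa_3$ never vanish.

To cover all rates, one must therefore measure bromide and one other species. On the other hand, the graph is strongly connected and \eqref{eq:nocancel} always holds. By Theorem~\ref{thm:point}, for constant reaction rates and generic $(g,h)\in\mathscr P$, any one of the three species at any one interior point suffices.

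\section{Conclusion}\label{sec:conclusion}

We have characterized the species that must be observed in a mass-action reaction-diffusion network with known rates, for solutions that stay bounded and bounded away from zero. For reconstruction from a small window at every speed and for all space- and time-dependent rates, the observed set must be revealing. For constant reaction rates without cancellations, under a generic modulation of feed and removal, the path condition is enough, and one point can replace the window. In both cases small noise produces a proportionally small error.

Several questions remain. We give no explicit bounds on the sampling rate, the noise amplification or the size of the initial search. All three may be very large, especially for one point and a weak modulation, and we have not tested the algorithm numerically. The counterexamples use nonconstant rates, so for one given set of constant rates a set that is not revealing may still suffice. We do not have an exact criterion for that case. Nor do we know when a nudging term with a fixed gain can replace Algorithm~\ref{algo}.

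\end{document}
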